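\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bT}{\mathbf T}
\newcommand{\bE}{\mathbf E}
\newcommand{\bL}{\mathbf L}
\newcommand{\oT}{\overline{\mathbf T}}
\newcommand{\sS}{\mathsf S}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Secrecy Capacity of the Degraded Gaussian Relay Broadcast Channel Above a Finite Power Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the degraded Gaussian relay broadcast channel with one common and one confidential message, a trusted stochastic relay and no feedback. Dai, Yu and Ma left a large gap between their bounds for this channel. We determine its secrecy capacity exactly whenever the transmitter and relay powers exceed explicit thresholds that depend only on the noise variances. The result extends to all sufficiently small common rates. We also show that when the relay power exceeds a sharp threshold, a positive confidential rate is achievable with no loss in sum rate. The converse uses the concavity of entropy power. In the coding scheme, the transmitter gives the relay a noisy analog preview of its next block. The capacity can exceed the decode-and-forward and noise-and-forward rates by an arbitrarily large amount.
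\end{abstract}

\begin{IEEEkeywords}
Confidential messages, entropy power inequality, hybrid coding, relay broadcast channel, secrecy capacity.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Wyner \cite{Wy} found the largest rate at which a message can be delivered to one receiver and hidden from a degraded one. Leung-Yan-Cheong and Hellman \cite{LH} solved the Gaussian case, and Csisz\'ar and K\"orner \cite{CK} added a common message and removed the degradedness assumption. For the relay channel without secrecy, Cover and El Gamal \cite{CG} showed that decode-and-forward (DF) is optimal when the channel is physically degraded.

Less is known when relaying and secrecy are combined. Lai and El Gamal \cite{LG} introduced the relay-eavesdropper channel and the noise-and-forward (NF) strategy, which Tang et al. \cite{Tang} extended. Lee and Khisti \cite{LK} obtained matching bounds in some parameter ranges for a Gaussian network with two relays fed by noiseless links. Dai, Yu and Ma \cite{DYM} studied the relay broadcast channel with confidential messages, and in particular the degraded Gaussian channel
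\begin{equation}\label{chan}
Y_1=X+Z_r,\qquad Y=X+X_1+Z_r+Z_1,\qquad Z=X+X_1+Z_r+Z_2 .
\end{equation}
Here $X$ and $X_1$ are the transmitter and relay inputs, with powers $P_1$ and $P_2$. The outputs $Y_1$, $Y$ and $Z$ belong to the relay, receiver 1 and receiver 2. The noises are independent, with variances $N_r$, $N_1$ and $N_2>N_1$. The authors of \cite{DYM} observed that the secrecy capacity of the degraded model is unknown \cite[Remark 2]{DYM}, and they posed the problem of closing the gap between their Gaussian bounds \cite[Section III-C]{DYM}.

In this paper, we prove that above explicit finite power thresholds the secrecy capacity of (\ref{chan}) is
\begin{equation}\label{main}
C_s=\max_{0\le\rho\le1}\ \frac12\log\left[\frac{S_\rho+N_r+N_1}{S_\rho+N_r+N_2}\cdot\frac{D_\rho+N_r+N_2}{D_\rho N_1/N_2+N_r+N_1}\right],
\end{equation}
where
\[
S_\rho=P_1+P_2+2\rho\sqrt{P_1P_2},\qquad D_\rho=(1-\rho^2)P_2 .
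\]
The right side of (\ref{main}) is an upper bound at all powers. Above the thresholds we also determine an arc of the boundary of the secrecy capacity region, starting at common rate zero. If $P_2>P_1N_2/N_r$, we determine a segment at the other end of the boundary, on which the sum rate is as large as it could be without secrecy. To our knowledge, the secrecy capacity of (\ref{chan}) had not been determined for any positive powers and noise variances. We do not determine the whole region, or the secrecy capacity at all powers. For the two numerical examples of \cite{DYM}, our bounds on $C_s$ differ by less than $0.01$ and $0.001$ bit.

The converse applies Costa's entropy power inequality \cite{Co} to the sum of the relay's input and observation. Liu et al. \cite{LLPS} used a vector form of this inequality for secrecy converses without a relay. To meet our bound, the relay input must be a multiple of the current transmitter input plus a signal that is independent of everything the transmitter knows. We produce such an input by embedding an analog copy of the next block in the current one. The relay's own receiver noise then supplies part of the independent signal.

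The scheme builds on several known ideas. These are hybrid digital and analog coding \cite{MLK}, signalling about the next block through the current one \cite{CZ}, and channel synthesis \cite{Cuff}. We also generate a key from the noise $Z_r$, in the manner of Ahlswede and Cai \cite{AC} and, most closely, of Bassi, Piantanida and Shamai \cite{BPS}. The analysis follows the random binning method of Yassaee, Aref and Gohari \cite{YAG}.

Random variables are written in capitals, and a superscript $n$ denotes a sequence of length $n$. Bold letters denote vectors indexed by blocks. Logarithms are to base 2, and we ignore the rounding of message lengths to integers.

Section \ref{secII} defines the model and gives an outer and an inner bound. Section \ref{secIII} derives the capacity results and compares them with earlier rates. Section \ref{secIV} concludes. The two bounds are proved in the appendices.

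\section{Problem formulation and the main bounds}\label{secII}

The channel is (\ref{chan}), with noises that are i.i.d.\ over time. We assume $P_1,P_2,N_r>0$ and $0<N_1<N_2$.

\begin{definition}(\textbf{Channel encoder})
The common message $W_0$ and the confidential message $W_1$ are independent and uniform. A stochastic encoder maps them to $X^n$, subject to $\sum_i\mathbb E X_i^2\le nP_1$.
\end{definition}

\begin{definition}(\textbf{Relay encoder})
The input $X_{1,i}$ is a function of $Y_1^{i-1}$ and of the relay's private randomness $\Theta$, subject to $\sum_i\mathbb E X_{1,i}^2\le nP_2$. The terminals share no randomness.
\end{definition}

\begin{definition}(\textbf{Decoders})
Receiver 1 estimates $(W_0,W_1)$ from $Y^n$. Receiver 2 estimates $W_0$ from $Z^n$.
\end{definition}

A pair $(R_0,R_1)$ is achievable if there are codes whose message rates tend to $R_0$ and $R_1$, whose error probabilities tend to zero, and for which $I(W_1;Z^n)/n\to0$. This is the case $R_e=R_1$ of \cite{DYM}. The secrecy capacity region $\mathcal C$ is the set of achievable pairs, and it is closed. We write $C_s(R_0)$ for the largest $R_1$ with $(R_0,R_1)\in\mathcal C$, and $C_s=C_s(0)$.

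Neither $Z_1$ nor $Z_2$ affects any channel input. We may therefore take $Z=Y+Z'$, with $Z'\sim\mathcal N(0,N_2-N_1)$ independent of the other noises, and we do so throughout.

Put
\[
\nu_1=N_r+N_1,\quad \nu_2=N_r+N_2,\quad \nu_3=\frac{N_2}{N_1}\nu_1,\quad C_r=\frac12\log\Big(1+\frac{P_1}{N_r}\Big).
\]
For $s,D\ge0$ define
\[
\Gamma(s,D)=\frac{N_2}{N_1}\cdot\frac{s+\nu_1}{D+\nu_3},\qquad \ell(s,D)=\frac12\log\frac{s+\nu_2}{D+\nu_2},
\]
\begin{equation}\label{Fdef}
F(s,D)=\frac12\log\Gamma(s,D)-\ell(s,D)=\frac12\log\left[\frac{N_2}{N_1}\cdot\frac{s+\nu_1}{s+\nu_2}\cdot\frac{D+\nu_2}{D+\nu_3}\right].
\end{equation}
Since $\nu_1<\nu_2<\nu_3$, the function $F$ is strictly concave and is increasing in each argument. The expression maximized in (\ref{main}) is $F(S_\rho,D_\rho)$.

\begin{theorem}\label{T1}
\textbf{(Outer bound)} If $(R_0,R_1)\in\mathcal C$, then there are $\rho\in[0,1]$, $s\in[0,S_\rho]$ and $D\in[0,\min\{s,D_\rho\}]$ such that
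\begin{align}
R_0&\le\frac12\log\frac{S_\rho+\nu_2}{s+\nu_2},\label{o1}\\
R_1&\le F(s,D),\label{o2}\\
R_0+R_1&\le\frac12\log\Big(1+\frac{(1-\rho^2)P_1}{N_r}\Big)-\ell(s,D).\label{o3}
\end{align}
\end{theorem}

\begin{IEEEproof}
The numbers $s+\nu_2$ and $D+\nu_2$ are the entropy powers of $Z^n$ given $W_0$ and given $(W_0,W_1,X^n)$. A large $D$ means that receiver 2 is heavily disturbed. Costa's inequality shows that at least a fraction $N_1/N_2$ of this disturbance also reaches receiver 1. The details are in Appendix \ref{appA}.
\end{IEEEproof}

The inner bound needs two more functions. For $D>0$, let $\beta(D)$ be the positive root of
\begin{equation}\label{beta}
N_r\beta^2\Big(1+\frac{N_2}{D}\Big)+2N_r\beta=D,
\end{equation}
and for $\lambda\ge0$ let
\[
m(\lambda,D)=\frac{P_1N_r}{P_1+N_r}+\frac{\lambda}{\beta(D)^2}.
\]
Note that $\beta(D)\to\infty$ as $D\to\infty$.

\begin{theorem}\label{T2}
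\textbf{(Inner bound: preview strategy)} Let $0<p\le P_1$, $D>0$ and $g,g_0\in\mathbb R$. Put
\[
\lambda=g^2p+g_0^2(P_1-p),\quad \mu=gp+g_0(P_1-p),\quad \lambda_0=\lambda-\frac{\mu^2}{P_1},\quad s=(1+g)^2p+D.
\]
Suppose that $\lambda+D\le P_2$ and
\begin{equation}\label{side}
\frac{p}{m(\lambda,D)}>\frac{s+\nu_1}{D+\nu_1}.
\end{equation}
Then $\mathcal C$ contains every nonnegative pair with
\begin{align}
R_0&\le\min\left\{\frac12\log\frac{P_1+P_2+2\mu+\nu_2}{s+\nu_2},\ C_r-\frac12\log\frac{p}{m(\lambda_0,D)}\right\},\label{i1}\\
R_1&\le\min\left\{F(s,D),\ \frac12\log\frac{p}{m(\lambda,D)}-\ell(s,D)\right\}.\label{i2}
\end{align}
\end{theorem}

\begin{IEEEproof}
We outline the scheme here and give the proof in Appendix \ref{appB}. In block $b$ the transmitter sends $X[b]=T[b]+X'[b]$, where $T[b]$ carries the common message and $X'[b]$ has power $p$. It wants the relay to send $L[b]=gX'[b]+g_0T[b]$. It chooses its blocks so that
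\[
U_b=X[b]-L[b+1]/\beta
\]
is a codeword that the relay can decode. The relay subtracts $U_b$ from its observation and multiplies by $\beta$. This gives $L[b+1]+\beta Z_r[b]$, a noisy preview of the next target.

The relay quantizes the preview and sends it in block $b+1$. The quantization noise is correlated across blocks in such a way that the total disturbance at the receivers is white. After many blocks the relay knows the transmitted signal, and hence $Z_r$. It hashes its codewords and a description of $Z_r$ into a secret index. That index selects its next quantization codebooks, and receiver 1 decodes backwards.
\end{IEEEproof}

\begin{remark}
Two choices of $g$ lead to capacity results.
\begin{itemize}
\item If $g=g_0>0$, the relay reinforces the transmitter. The first terms of (\ref{i1}) and (\ref{i2}) then have the form of (\ref{o1}) and (\ref{o2}).
\item If $g=-1$, the relay cancels $X'$ at both receivers without having decoded it, and the leakage term $\ell(s,D)$ is zero. Receiver 1 learns the confidential message from the secret index.
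\end{itemize}
\end{remark}

\section{Capacity results for the degraded Gaussian channel}\label{secIII}

Subsection \ref{s31} determines the secrecy capacity above a power threshold, and Subsection \ref{s32} treats the largest sum rate. Subsections \ref{s33} and \ref{s34} give numerical values and a comparison with earlier strategies.

\subsection{The secrecy capacity}\label{s31}

Fix $R_0$ with $0\le R_0\le\frac12\log(1+(P_1+P_2)/\nu_2)$, and let
\[
s_\rho=2^{-2R_0}(S_\rho+\nu_2)-\nu_2\ge0 .
\]
The function $\rho\mapsto F(s_\rho,D_\rho)$ is strictly concave on $[0,1]$. Let $\rho^*$ be its maximizer, and put
\[
g^*=\rho^*\sqrt{P_2/P_1},\qquad p^*=\frac{s_{\rho^*}-D_{\rho^*}}{(1+g^*)^2}.
\]
Since $S_{\rho^*}=(1+g^*)^2P_1+D_{\rho^*}$, we have $p^*\le P_1$, with equality when $R_0=0$.

\begin{theorem}\label{T3}
\textbf{(Matching condition)} For $R_0$ in the above range, $C_s(R_0)\le F(s_{\rho^*},D_{\rho^*})$ whenever $C_s(R_0)$ is defined. Equality holds if $\rho^*<1$ and
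\begin{equation}\label{match}
m(\rho^{*2}P_2,D_{\rho^*})\,\Gamma(s_{\rho^*},D_{\rho^*})\le p^*.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Inequality (\ref{o1}) says that $s\le s_\rho$. The upper bound then follows from (\ref{o2}) and the monotonicity of $F$.

For equality, apply Theorem \ref{T2} with $p=p^*$, $g=g_0=g^*$ and $D=D_{\rho^*}$. Then $\lambda=\rho^{*2}P_2$, $\lambda_0=0$, $s=s_{\rho^*}$ and $P_1+P_2+2\mu=S_{\rho^*}$. We have
\begin{equation}\label{Gam}
\Gamma(s,D)=\frac{s+\nu_1}{DN_1/N_2+\nu_1}>\frac{s+\nu_1}{D+\nu_1},
\end{equation}
so (\ref{match}) implies (\ref{side}). It also makes $F(s,D)$ the smaller term in (\ref{i2}). The first term in (\ref{i1}) is
\[
R_0=\frac12\log\frac{(1+g)^2P_1+D+\nu_2}{(1+g)^2p+D+\nu_2}.
\]
The second term is $\frac12\log(P_1/p)$, which is at least as large.
\end{IEEEproof}

\begin{theorem}\label{T4}
\textbf{(Secrecy capacity)} Fix the noise variances. Formula (\ref{main}) holds in each of the following cases.
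\begin{itemize}
\item[(a)] $P_1\ge204\,\nu_3$ and $P_2\ge\max\{204,\,2\sqrt{N_1/N_r}\}\,\nu_3$.
\item[(b)] $P_2>0$ is fixed and $P_1$ is sufficiently large.
\item[(c)] $P_1$ is fixed with $1+P_1/N_r>N_2/N_1$, and $P_2$ is sufficiently large.
\end{itemize}
For each such channel there is $r>0$ such that $C_s(R_0)=\max_\rho F(s_\rho,D_\rho)$ for $0\le R_0\le r$.
\end{theorem}

\begin{IEEEproof}
We show that at $R_0=0$ we have $\rho^*<1$ and strict inequality in (\ref{match}). The last assertion then follows, because the unique maximizer $\rho^*$ is continuous in $R_0$.

Write $S,D,\beta,m,\Gamma$ for the values at $\rho^*$. The derivative of $F(S_\rho,D_\rho)$ is positive at $\rho=0$, so it is nonnegative at $\rho^*$. Since $\nu_3-\nu_2=(\nu_2-\nu_1)N_r/N_1$, this reads
\begin{equation}\label{stat}
\rho^*\sqrt{\frac{P_2}{P_1}}\le\frac{N_1}{N_r}\cdot\frac{(D+\nu_2)(D+\nu_3)}{(S+\nu_1)(S+\nu_2)}\le\frac{N_1}{N_r}\cdot\frac{(D+\nu_3)^2}{(P_1+P_2)^2}.
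\end{equation}

(a) Let $\theta=\min\{3/4,\sqrt{N_r/N_1}\}$. If $\rho^*\le1/2$, then $D\ge3P_2/4$. Otherwise (\ref{stat}) and $P_1+P_2\ge2\sqrt{P_1P_2}$ give $(D+\nu_3)^2\ge P_2^2N_r/N_1$. In both cases $D+\nu_3\ge\theta P_2$. By assumption $\theta P_2\ge2\nu_3$, so
\[
D\ge\theta P_2/2\ge\nu_3>N_r+N_2 .
\]
In particular $\rho^*<1$. From (\ref{beta}) and $2\beta\le2\beta^2+\frac12$ we get $D\le4N_r\beta^2+D/2$. Hence $\beta^2\ge\theta P_2/(16N_r)$ and $m\le17N_r/\theta$. Also $S+\nu_1\le3(P_1+P_2)$ and $N_r/\theta^2<2\nu_1$. Therefore
\[
\frac{m\Gamma}{P_1}\le\frac{51N_rN_2}{\theta^2N_1}\Big(\frac1{P_1}+\frac1{P_2}\Big)<102\,\nu_3\Big(\frac1{P_1}+\frac1{P_2}\Big)\le1 .
\]

(b) As $P_1\to\infty$, (\ref{stat}) gives $\rho^*\to0$. Thus $D\to P_2$, $m\to N_r$ and
\[
\frac{m\Gamma}{P_1}\to\frac{N_r}{\nu_1+P_2N_1/N_2}<1 .
\]

(c) As $P_2\to\infty$, (\ref{stat}) shows that $\rho^{*2}P_2$ stays bounded. Thus $D/P_2\to1$, $S/P_2\to1$, $\beta\to\infty$ and
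\[
\frac{m\Gamma}{P_1}\to\frac{N_r}{P_1+N_r}\cdot\frac{N_2}{N_1}<1 .
\]
\end{IEEEproof}

\begin{remark}
Some condition on the powers is necessary. If $1+P_1/N_r<N_2/N_1$, then for large $P_2$ the right side of (\ref{main}) exceeds $C_r$, and (\ref{o3}) shows that it is not achievable. The threshold on $P_1$ in (c) is therefore sharp. The constants in (a) are crude, and (\ref{match}) can be checked directly for any given channel.
\end{remark}

\subsection{Secrecy with no loss in sum rate}\label{s32}

The cut-set bound $R_0+R_1\le C_r$ holds even without a secrecy constraint. For $0<r\le C_r$, let
\[
\mathcal L(r)=\{(C_r-R_1,R_1):0\le R_1\le r\}.
\]
If this segment lies in $\mathcal C$, then it lies on the boundary of $\mathcal C$, and secrecy costs no rate there.

\begin{theorem}\label{T5}
\textbf{(Full sum rate)} Fix $P_1$ and the noise variances.
\begin{itemize}
\item[(a)] If $0<r<\min\{C_r,\frac12\log(N_2/N_1)\}$, then $\mathcal L(r)\subseteq\mathcal C$ for all sufficiently large $P_2$. No confidential rate above this minimum is achievable at any $P_2$.
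\item[(b)] If $P_2>P_1N_2/N_r$, then $\mathcal L(r)\subseteq\mathcal C$ for some $r>0$. If $P_2<P_1N_2/N_r$, then there is no such $r$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The DF scheme of \cite{CG} with independent inputs achieves the common rate $\min\{C_r,\frac12\log(1+(P_1+P_2)/\nu_2)\}$. Hence $(C_r,0)\in\mathcal C$ when $P_2\ge P_1N_2/N_r$.

(a) For $\lambda>0$, apply Theorem \ref{T2} with
\[
g=-1,\qquad g_0=\frac{\lambda}{P_1},\qquad p=\frac{P_1\lambda}{P_1+\lambda}.
\]
These values are consistent with the definition of $\lambda$ there. They give $\mu=0$, $\lambda_0=\lambda$, $s=D$ and $\ell(s,D)=0$.

Let $r(\lambda,D)=\frac12\log(p/m(\lambda,D))$. This tends to $C_r$ if first $D\to\infty$ and then $\lambda\to\infty$. For fixed $D$ it tends to $-\infty$ as $\lambda\to0$. Moreover $F(D,D)\to\frac12\log(N_2/N_1)$ as $D\to\infty$. By continuity there are $\lambda$ and $D$ with $r(\lambda,D)=r\le F(D,D)$, and (\ref{side}) holds because $r>0$. Theorem \ref{T2} now gives $(C_r-r,r)\in\mathcal C$ as soon as
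\[
P_2\ge\lambda+D\quad\text{and}\quad P_1+P_2+\nu_2\ge2^{2(C_r-r)}(D+\nu_2).
\]
Time sharing with $(C_r,0)$ gives the segment. The last claim follows from (\ref{Fdef}), (\ref{o2}) and (\ref{o3}).

(b) Suppose $P_2>P_1N_2/N_r$. Use a code from (a) for a small fraction of the time, and use the DF code with relay power $P_1N_2/N_r$ for the rest. If the fraction is small enough, the average relay power is at most $P_2$. Conversely, if $(C_r,0)\in\mathcal C$, then (\ref{o3}) forces $\rho=0$, and (\ref{o1}) forces $P_2\ge P_1N_2/N_r$.
\end{IEEEproof}

\subsection{Numerical results}\label{s33}

Table \ref{tab} uses $P_2=20$, $N_r=N_1=2$ and $N_2=8$. Its first two rows are the channels of \cite[Figs.\ 3 and 4]{DYM}. The upper bound is the right side of (\ref{main}). The lower bound is Theorem \ref{T2} with $p=P_1$, $D=P_2-g^2P_1$ and the listed $g$. In the third row $\rho^*\approx0.303$, and the left side of (\ref{match}) is about $0.88P_1$. So the bounds already coincide far below the thresholds of Theorem \ref{T4}(a).

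\begin{table}[htb]
\centering
\caption{Bounds on $C_s$ in bits per channel use}\label{tab}
\begin{tabular}{c|c|c|c|c|c}
$P_1$ & ceiling (\ref{ceil}) on DF and NF & $g$ & new lower bound & new upper bound & Gaussian outer bound of \cite{DYM}\\ \hline
5 & 0.578 & 0.16 & 0.738 & 0.747 & 0.818\\
10 & 0.595 & 0.38 & 0.765 & 0.766 & 1.044\\
15 & 0.604 & $g^*\approx0.35$ & 0.778 & 0.778 & 1.219
\end{tabular}
\end{table}

\subsection{Comparison with the earlier strategies}\label{s34}

Each of the DF and NF secrecy rates of \cite{LG,Tang,DYM} is at most $I(X,X_1;Y|Z)$ on a degraded channel.\footnote{We refer to the rates stated in terms of mutual information. The Gaussian NF formulas printed in \cite{DYM} can be larger. The one in Section III-B omits the power of $V$ from $I(X_1,V;Z|U)$, and the one in Section III-D omits $N_r$.} The power of $X+X_1$ is at most $S_1=(\sqrt{P_1}+\sqrt{P_2})^2$. By \cite{LH}, these rates are therefore at most
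\begin{equation}\label{ceil}
\frac12\log\Big(1+\frac{S_1}{\nu_1}\Big)-\frac12\log\Big(1+\frac{S_1}{\nu_2}\Big)=F(S_1,0)<\frac12\log\frac{N_r+N_2}{N_r+N_1}.
\end{equation}
This is the value at $\rho=1$ in (\ref{main}). Since $\rho^*<1$ in every case of Theorem \ref{T4}, those rates are strictly below capacity there.

The loss is unbounded. As both powers grow, $C_s$ tends to $\frac12\log(N_2/N_1)$. If $N_1=1$, $N_r=N_2^2$ and $N_2\to\infty$, this limit tends to infinity while the right side of (\ref{ceil}) tends to zero.

\begin{remark}
The general outer bound \cite[Theorem 1]{DYM} asserts a Markov chain from the auxiliary variables through $(X,X_1)$ to the outputs. If it applied to (\ref{chan}), it would give $C_s\le F(S_1,0)$. That chain can fail, because the auxiliary variables contain future outputs, and these depend on the current $Z_r$ through the relay.
\end{remark}

\section{Conclusion}\label{secIV}

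We have determined the secrecy capacity of the degraded Gaussian relay broadcast channel above finite power thresholds, together with an adjoining arc of the secrecy capacity region. When $P_2>P_1N_2/N_r$, the region also contains a segment on which secrecy costs no sum rate. In both results the relay forwards a noisy copy of a signal that it has not yet decoded. The rest of the boundary remains open.

\appendices

\section{Proof of Theorem \ref{T1}}\label{appA}

For a random $n$-vector $A$, let $\mathsf N(A)=2^{2h(A)/n}/(2\pi e)$. Define $\mathsf N(A|\cdot)$ in the same way from conditional entropy. Costa's inequality \cite{Co} states that if $A$ has a density and finite second moment, and $G$ is an independent vector of i.i.d.\ Gaussian entries, then
\begin{equation}\label{costa}
\mathsf N(A+\sqrt\tau\,G)\ge(1-\tau)\mathsf N(A)+\tau\,\mathsf N(A+G),\qquad0\le\tau\le1 .
\end{equation}

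Take a code of length $n$. Let $\Omega=(W_0,W_1,X^n)$ and $M^n=Y_1^n+X_1^n$. Define $\rho\in[-1,1]$, $s$ and $D$ by
\[
\frac1n\sum_i\mathbb E[X_iX_{1,i}]=\rho\sqrt{P_1P_2},\qquad \mathsf N(Z^n|W_0)=s+\nu_2,\qquad \mathsf N(Z^n|\Omega)=D+\nu_2 .
\]

\textbf{(Ranges of $s$ and $D$)} The noises at time $i$ are independent of $(X_i,X_{1,i})$. The Gaussian maximum entropy bound gives $\mathsf N(Z^n)\le S_\rho+\nu_2$, so $D\le s\le S_\rho$. With $g=\rho\sqrt{P_2/P_1}$, it also gives
\[
D+\nu_2\le\mathsf N\big(Z^n-(1+g)X^n\big)\le\frac1n\sum_i\mathbb E(X_{1,i}-gX_i)^2+\nu_2\le D_\rho+\nu_2 .
\]

Given $(\Omega,\Theta)$, the symbol $M_i$ equals $Z_{r,i}$ plus a function of $Z_r^{i-1}$. So the map from $Z_r^n$ to $M^n$ is a bijection that preserves Lebesgue measure. Removing the conditioning on $\Theta$ cannot decrease entropy. Hence, for almost every $\omega$,
\begin{equation}\label{vol}
\mathsf N(M^n|\Omega=\omega)\ge N_r .
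\end{equation}
Since $Z^n=M^n+Z_2^n$, the entropy power inequality gives $D\ge0$.

\textbf{(Proof of (\ref{o1}))} By Fano's inequality,
\[
nR_0\le I(W_0;Z^n)+o(n)\le\frac n2\log\frac{S_\rho+\nu_2}{s+\nu_2}+o(n).
\]

\textbf{(Proof of (\ref{o2}))} Receiver 2 decodes $W_0$, so secrecy implies $I(W_1;Z^n|W_0)=o(n)$. By Fano's inequality and the chain $\Omega\to Y^n\to Z^n$,
\begin{align}
nR_1&\le I(W_1;Y^n|Z^n,W_0)+o(n)\le I(\Omega;Y^n|Z^n,W_0)+o(n)\nonumber\\
&=I(\Omega;Y^n|W_0)-n\,\ell(s,D)+o(n).\label{r1}
\end{align}
The conditional entropy power inequality, applied to $Z^n=Y^n+Z'^n$, gives $\mathsf N(Y^n|W_0)\le s+\nu_1$.

Next apply (\ref{costa}) given $\Omega=\omega$, with $A=M^n$, $G=Z_2^n$ and $\tau=N_1/N_2$. By (\ref{vol}),
\[
\mathsf N(Y^n|\Omega=\omega)\ge(1-\tau)N_r+\tau\,\mathsf N(Z^n|\Omega=\omega).
\]
The function $u\mapsto\log((1-\tau)N_r+\tau2^u)$ is convex. Taking logarithms and averaging over $\omega$ therefore gives
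\[
\mathsf N(Y^n|\Omega)\ge(1-\tau)N_r+\tau(D+\nu_2)=\tau(D+\nu_3).
\]
Thus $I(\Omega;Y^n|W_0)\le\frac n2\log\Gamma(s,D)$, and (\ref{r1}) gives (\ref{o2}) up to $o(1)$.

\textbf{(Proof of (\ref{o3}))} Adding $nR_0\le I(W_0;Y^n)+o(n)$ to (\ref{r1}) gives
\[
n(R_0+R_1)\le I(\Omega;Y^n)-n\,\ell(s,D)+o(n).
\]
With $c=\rho\sqrt{P_1/P_2}$,
\[
I(\Omega;Y^n)\le I(\Omega;Y_1^n|\Theta)\le\sum_i\big[h(Y_{1,i}-cX_{1,i})-h(Z_r)\big]\le\frac n2\log\Big(1+\frac{(1-\rho^2)P_1}{N_r}\Big).
\]

Replacing $\rho$ by $|\rho|$ preserves all the inequalities. The triple $(\rho,s,D)$ lies in a compact set, so we finish by taking a convergent subsequence as $n\to\infty$.

\section{Proof of Theorem \ref{T2}}\label{appB}

We first prove a coding lemma for discrete auxiliary variables. We then evaluate its conditions for a Gaussian distribution, and finally we quantize that distribution.

\subsection{A coding lemma}

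A \emph{frame} of $B$ blocks is a joint distribution of the following kind.
\begin{itemize}
\item The entries of $\bU=(U_1,\dots,U_B)$ and $\bV=(V_1,\dots,V_{B+1})$ take countably many values and have finite entropy.
\item The vectors $\bT$ and $\bT'$ lie in $\mathbb R^B$, and $\bT'$ is independent of $(\bT,\bU)$. We write $\oT=(\bT,\bT')$.
\item The input $\bX\in\mathbb R^B$ is a function of $(\bT,\bU)$, and $\bY_1=\bX+\bZ_r$ with fresh noise $\bZ_r$. We write $O=(\oT,\bU,\bY_1)$.
\item For $b\le B$, the law of $V_b$ given $(O,V_1,\dots,V_{b-1})$ depends only on $(U_j,Y_1[j],V_j)_{j<b}$. The law of $V_{B+1}$ given $(O,V_1,\dots,V_B)$ is arbitrary.
\item The relay input is $X_1[b]=T'[b]+V_b$. The outputs are $\bY=\bY_1+\bX_1+\bZ_1$ and $\bZ=\bY+\bZ'$, with fresh noises.
\end{itemize}
We write $U_{>b}=(U_{b+1},\dots,U_B)$ and $V_{<b}=(V_1,\dots,V_{b-1})$.

\begin{lemma}\label{L1}
Take a frame and an integer $B'\ge B$ with $\mathbb E\|\bX\|^2<B'P_1$ and $\mathbb E\|\bX_1\|^2<B'P_2$. Suppose that
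\begin{align}
H(U_b|Y_1[b])&<H(U_b|U_{>b},\oT,\bY)\qquad(1\le b\le B),\label{c1}\\
H(\bV|\bU,\oT,\bY)&<H(\bV|O).\label{c2}
\end{align}
Let $r_1\ge0$ satisfy
\begin{align}
r_1&<H(\bU|\oT,\bZ)-\textstyle\sum_bH(U_b|Y_1[b]),\label{c3}\\
r_1&<H(\bU,\bV|\oT,\bZ)-H(\bU,\bV|\oT,\bY),\label{c4}\\
r_1&<H(\bU|\oT,\bZ)+H(\bV|O)-H(\bU,\bV|\oT,\bY).\label{c5}
\end{align}
Let $r_0=0$ or $0<r_0<\min\{I(\oT;\bZ),I(\bT;\bU,\bY_1)\}$. Then $(r_0/B',r_1/B')\in\mathcal C$.
\end{lemma}

A \emph{hash of rate $R$} is a random map that assigns independent uniform $nR$-bit strings to its arguments. We use the following standard form of privacy amplification.

\begin{lemma}\label{L2}
Let $(Q_i,\Sigma_i)$ be i.i.d., with $Q$ discrete of finite entropy. Let $Q'$ be a function of $Q^n$ with at most $2^{nR'}$ values, and let $\phi$ be an independent hash of rate $R$. Suppose $R+R'<H(Q|\Sigma)$. Then, up to total variation $o(1)$, the string $\phi(Q^n)$ is uniform and independent of $(Q',\Sigma^n,\phi)$.
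\end{lemma}

\begin{IEEEproof}
Put $H=H(Q|\Sigma)$ and take $0<\epsilon<H-R-R'$. Discard the pairs with $P(q^n|\sigma^n)>2^{-n(H-\epsilon)}$, which have total probability $o(1)$. Fix $\sigma^n$, and let $\pi_j$ be the remaining conditional mass of $\{Q'=j\}$. The part of this mass that is hashed to a given string has mean $2^{-nR}\pi_j$ and variance at most $2^{-n(R+H-\epsilon)}\pi_j$. By the Cauchy--Schwarz inequality, the expected absolute deviations, summed over $j$ and all strings, are at most $2^{n(R+R'-H+\epsilon)/2}$. This tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{L1}]

\textbf{Choice of rates:} Consider the open intervals
\begin{align*}
I_f&=\big(\textstyle\sum_bH(U_b|Y_1[b]),\ H(\bU|\oT,\bZ)-r_1\big),\\
I_k&=\big(H(\bV|\bU,\oT,\bY),\ H(\bV|O)\big),\\
I_0&=\big(H(\bU,\bV|\oT,\bY),\ H(\bU,\bV|\oT,\bZ)-r_1\big).
\end{align*}
They are nonempty by (\ref{c3}), (\ref{c2}) and (\ref{c4}). The left end of $I_0$ lies in $I_f+I_k$, by (\ref{c5}) and the sum of (\ref{c1}) over $b$. So there are $f\in I_f$ and $k\in I_k$ with $f+k\in I_0$.

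Write $f=f_0+f_1+\dots+f_B$, where $f_0>0$ and each $f_b$ with $b\ge1$ lies strictly between the two sides of (\ref{c1}). Write $k=k_1+\dots+k_{B+1}$, with $k_b$ proportional to $H(V_b|O,V_{<b})$. Write $r_0=r'+r''$, with $r'$ and $r''$ proportional to $I(\bT';\bZ)$ and $I(\bT;\bZ|\bT')$. Each of $k_b,r',r''$ is either zero or strictly below the quantity to which it is proportional.

\textbf{Code construction:} Draw $2^{nr_0}$ i.i.d.\ codewords $\bT^n$ and $2^{nr'}$ i.i.d.\ codewords $\bT'^n$. In the \emph{ideal experiment}, fix one index in each codebook, and extend the two codewords to $n$ independent copies of the frame. With independent hashes, compute
\begin{itemize}
\item $\Phi_b$ from $U_b^n$ at rate $f_b$, for $1\le b\le B$;
\item $\Phi_0$ and $W$ from $\bU^n$ at rates $f_0$ and $r_1$;
\item $G_b$ from $V_b^n$ at rate $k_b$, for $1\le b\le B+1$;
\item $K$ from $(\bU^n,\bV^n)$ at rate $k$.
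\end{itemize}
Let $\Phi=(\Phi_0,\dots,\Phi_B)$ and $G=(G_1,\dots,G_{B+1})$. The strings $G$ and $K$ have the same length. The codebooks and hashes are public, and they are included in all conditioning below. The ideal experiment has the following properties, each up to $o(1)$ in total variation or error probability.

(P1) \emph{The triple $(\Phi,W,K)$ is uniform and independent of $(\oT^n,\bZ^n)$.} By degradedness, $f_b<H(U_b|U_{>b},\oT,\bZ)$. Apply Lemma \ref{L2} to $\Phi_B,\dots,\Phi_1$ in turn. Then apply it to $(\Phi_0,W)$ with $Q'=(\Phi_1,\dots,\Phi_B)$, using $f\in I_f$. Finally apply it to $K$ with $Q'=(\Phi,W)$, using $f+k\in I_0$.

(P2) \emph{Each $G_b$ is uniform and independent of $(O^n,V_{<b}^n)$.} This is Lemma \ref{L2} again.

(P3) \emph{Each $U_b^n$ can be decoded from $(\Phi_b,Y_1[b]^n)$.} This is Slepian--Wolf decoding, since $f_b>H(U_b|Y_1[b])$.

(P4) \emph{The pair $(\bU^n,\bV^n)$ can be decoded from $(\Phi,K,\oT^n,\bY^n)$.} For $\mathcal A\subseteq\{1,\dots,B\}$, let $H_{\mathcal A}=H(\bU,\bV|U_{\mathcal A},\oT,\bY)$. The decoder seeks a pair $(u^n,v^n)$ with the correct hashes such that
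\[
P(u^n,v^n\,|\,u^n_{\mathcal A},\oT^n,\bY^n)\ge2^{-n(H_{\mathcal A}+\epsilon)}\quad\text{for all }\mathcal A .
\]
The true pair qualifies with probability $1-o(1)$. Consider the false pairs that pass these tests and have $u_b^n=U_b^n$ exactly for $b\in\mathcal A$. There are at most $2^{n(H_{\mathcal A}+\epsilon)}$ of them. If $\mathcal A$ is the whole set, each has the correct hashes with probability $2^{-nk}$, and $k>H_{\mathcal A}$. Otherwise the probability is $2^{-n(f+k-\sum_{b\in\mathcal A}f_b)}$. The choice of $f_b$ gives $\sum_{b\in\mathcal A}f_b\le H(U_{\mathcal A}|\oT,\bY)$, so $f+k-\sum_{b\in\mathcal A}f_b>H_{\mathcal A}$. A union bound with small $\epsilon$ proves the claim.

(P5) \emph{The index of $\bT^n$ can be decoded from $(\bU^n,\bY_1^n)$, and also from $(\bZ^n,\bT'^n)$ together with its first $nr'$ bits. The index of $\bT'^n$ can be decoded from $\bZ^n$.} These follow from the random coding theorem and the choice of $r_0,r',r''$.

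\textbf{Encoding:} A round consists of $B$ blocks of $n$ channel uses, followed by $n(B'-B)$ idle uses. Its inputs are the two codeword indices and three independent uniform strings. These are a confidential message $W$, a public string $\Phi$, and a string $G$ held by the relay.

The transmitter draws $\bU^n$ from its ideal conditional law given $(\bT^n,W,\Phi)$, and sends $\bX^n$. Before block $b$, the relay draws $V_b^n$ from its ideal conditional law given $(O^n,V_{<b}^n,G_b)$, and it sends $T'[b]^n+V_b^n$. This law involves only $G_b$ and the earlier blocks, and the relay substitutes the estimates of $U_j^n$ given by (P3). After block $B$, the relay decodes $\bT^n$, draws $V_{B+1}^n$ in the same way, and computes $K$. A fixed value is used whenever a conditional law is undefined. A terminal falls silent if it would exceed its energy budget for the round.

The law of a round is within $o(1)$ of the ideal law in total variation. To see this, generate the ideal experiment in the order
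\[
\oT^n,\ (W,\Phi),\ \bU^n,\ \bY_1^n,\ G_1,\ V_1^n,\ \dots,\ G_{B+1},\ V_{B+1}^n,\ (\bY^n,\bZ^n).
\]
Replace the conditional laws of $(W,\Phi)$ and of each $G_b$ by uniform laws. The change in total variation is at most the sum of the expected changes under the ideal law, which is $o(1)$ by (P1) and (P2). The resulting experiment differs from the round only if the relay decodes wrongly or an energy budget is exceeded. These events have probability $o(1)$, by (P3), (P5) and the law of large numbers.

Now run $J$ rounds, with $J$ fixed, and with independent codebooks, hashes and strings $\Phi$. In round $j$, the index of $\bT^n$ is the $j$th common message, and $W^{(j)}$ is the $j$th confidential message. The index of $\bT'^n$ is the first $nr'$ bits of the previous common message, as decoded by the relay. The relay sets
\[
G^{(j)}=K^{(j-1)} .
\]
In round 1 it uses a fixed index and a private uniform string $K^{(0)}$. After round $J$, the transmitter is silent, and the relay sends $K^{(J)}$ and the last common message to both receivers with an ordinary channel code. This takes at most $cn$ channel uses, where $c$ does not depend on $J$.

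\textbf{Equivocation analysis:} Fix the common messages. Let $\Sigma^{(j)}$ consist of receiver 2's outputs and all public variables of round $j$. We claim that, up to $o(1)$ in total variation, $(W^{(1)},\dots,W^{(j)},K^{(j)})$ is uniform and independent of $(\Sigma^{(1)},\dots,\Sigma^{(j)})$.

This is clear for $j=0$. Suppose it holds for $j-1$. Then $G^{(j)}$ is nearly uniform and nearly independent of the earlier confidential messages and views. So round $j$ is within $o(1)$ of an ideal experiment that is independent of them. Property (P1) gives the claim for $j$.

The outputs of the final phase depend only on $K^{(J)}$, the common messages and fresh noise, except with probability $o(1)$. Hence the whole confidential message is within $o(1)$ of being independent of all of receiver 2's observations and the public variables. The message has $O(n)$ bits, so continuity of entropy bounds the leakage by $o(n)$.

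\textbf{Decoding:} The induction also shows that each round is within $o(1)$ of the ideal experiment. Both receivers decode the common messages backwards by (P5), with receiver 1 simulating $Z$. Receiver 1 knows $K^{(J)}$ from the final phase. Given $K^{(j)}$, it decodes $(\bU^n,\bV^n)$ of round $j$ by (P4). From these it computes $W^{(j)}$ and $G^{(j)}=K^{(j-1)}$, and it moves to round $j-1$.

The public variables are independent of the messages. By Markov's inequality, we can fix them so that the error probability is $o(1)$ and the leakage is $o(n)$. The power constraints hold by construction. The rates are at least $Jr_0/(JB'+c)$ and $Jr_1/(JB'+c)$, and we let $J\to\infty$.
\end{IEEEproof}

\subsection{The Gaussian frame}

Write $\beta=\beta(D)$, $m=m(\lambda,D)$, $\ell=\ell(s,D)$ and $\kappa=D/(D+N_2)$. Equation (\ref{beta}) says that
\begin{equation}\label{beta2}
D-2N_r\beta=N_r\beta^2/\kappa .
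\end{equation}
By (\ref{side}) we have $p>m$. Fix $D'\ge0$, independently of $B$, so large that
\begin{equation}\label{Dp}
p\,\frac{D+D'+\nu_1}{p+D+D'+\nu_1}>m .
\end{equation}
This extra noise power is used only in block 1, which has no preview.

Let $\sS$ be the $B\times B$ delay matrix, so that $(\sS x)[1]=0$ and $(\sS x)[b]=x[b-1]$ for $b\ge2$. Let $\mathsf P=I-\sS\sS^{\mathsf T}=\operatorname{diag}(1,0,\dots,0)$. Take independent centered Gaussian vectors $\bT,\bX',\bT',\boldsymbol\Psi,\boldsymbol\eta$ in $\mathbb R^B$. The first three have i.i.d.\ entries of variances $P_1-p$, $p$ and $P_2-\lambda-D$. The fourth has covariance
\[
\Cov\boldsymbol\Psi=DI-N_r\beta(\sS+\sS^{\mathsf T})-N_r\beta^2\sS\sS^{\mathsf T}+D'\mathsf P .
\]
This is positive definite by (\ref{beta2}), since $\|\sS+\sS^{\mathsf T}\|<2$ and $\kappa<1$. The covariance of $\boldsymbol\eta$ is chosen below. Set
\begin{gather}
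\bX=\bT+\bX',\qquad \bL=g\bX'+g_0\bT,\qquad \bU=\bX-\sS^{\mathsf T}\bL/\beta,\nonumber\\
(V_1,\dots,V_B)=\beta\sS(\bY_1-\bU)+\boldsymbol\Psi,\qquad V_{B+1}=\bY_1-\bX+\boldsymbol\eta .\label{Vdef}
\end{gather}
For fixed $\bT$, the map from $\bX$ to $\bU$ is affine and triangular with unit diagonal. So $\bX$ is a linear function of $(\bT,\bU)$, and this change of variables preserves differential entropy. Each $L[b]$ has variance $\lambda$, covariance $\mu$ with $X[b]$, and conditional variance $\lambda_0$ given $X[b]$.

Let $\bE=\beta\sS\bZ_r+\boldsymbol\Psi$. Then
\[
\bX_1=\bT'+(I-\mathsf P)\bL+\bE,
\]
and $(\bE,\bZ_r)$ is independent of $(\oT,\bX)$. Direct calculation gives
\begin{align}
\Cov\bE&=DI-N_r\beta(\sS+\sS^{\mathsf T})+D'\mathsf P\succ(N_r\beta^2/\kappa)I,\nonumber\\
\Cov(\bE+\bZ_r)&=(D+N_r)I+D'\mathsf P .\label{white}
\end{align}
Put $\Delta=(1-\kappa)N_r$. Then
\[
\Cov(\bZ_r|\bE)=N_rI-N_r^2\beta^2\,\sS^{\mathsf T}(\Cov\bE)^{-1}\sS\succ\Delta I .
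\]
We may therefore choose $\Cov\boldsymbol\eta=(\Delta^{-1}I-\Cov(\bZ_r|\bE)^{-1})^{-1}$, which is positive definite. This choice gives
\begin{equation}\label{res}
\Cov(\bZ_r|\oT,\bU,\bV)=\Cov(\bZ_r|\bE,\bZ_r+\boldsymbol\eta)=\Delta I .
\end{equation}

The transmitter has power $P_1$ in every block. The relay has power $P_2$ in blocks $b\ge2$, and at most $P_2+D'$ in block 1. So the energy conditions of Lemma \ref{L1} hold with $B'=B+\lceil D'/P_2\rceil+1$.

We now evaluate the other conditions, with differential entropy in place of entropy. Terms written $O(1)$ are bounded as $B\to\infty$. By (\ref{white}), the tuples $(T[b],T'[b],X[b],Y[b],Z[b])$ are independent over $b$. For $b\ge2$, given $\oT$, the outputs $Y[b]$ and $Z[b]$ are observations of $(1+g)X'[b]$ in noise of variances $D+\nu_1$ and $D+\nu_2$.

\textbf{(Condition (\ref{c1}))} We have $\Var(U_b|Y_1[b])\le m$. Given $\bT$, the variables $U_{>b}$ and $X[b+1],\dots,X[B]$ determine each other. Hence, for $b\ge2$,
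\[
\Var(U_b|U_{>b},\oT,\bY)=\Var(X[b]\,|\,\oT,Y[b])=p\,\frac{D+\nu_1}{s+\nu_1}>m
\]
by (\ref{side}). For $b=1$, this conditional variance is the left side of (\ref{Dp}).

\textbf{(Condition (\ref{c2}))} Let $q=\frac12\log(N_r/\Delta)=\frac12\log(1+D/N_2)$. Then
\begin{equation}\label{ids}
2^{2q}(\Delta+N_1)=\nu_1+DN_1/N_2,\qquad 2^{2q}(\Delta+N_2)=\nu_2+D .
\end{equation}
By (\ref{white}), (\ref{res}) and (\ref{ids}),
\[
I(\bV;\bY|\bU,\oT)\ge\frac B2\log\frac{D+\nu_1}{\Delta+N_1}>Bq=I(\bV;\bY_1|\bU,\oT).
\]
This is (\ref{c2}).

\textbf{(Conditions (\ref{c3})--(\ref{c5}))} The same three equations give
\begin{align*}
I(\bU;\bZ|\oT)&=B\ell+O(1),\\
I(\bU,\bV;\bZ|\oT)&=\frac B2\log\frac{s+\nu_2}{\Delta+N_2}+O(1)=B(\ell+q)+O(1),\\
I(\bU,\bV;\bY|\oT)&=\frac B2\log\frac{s+\nu_1}{\Delta+N_1}+O(1)=B\Big(\frac12\log\Gamma(s,D)+q\Big)+O(1).
\end{align*}
Since $h(\bU|\oT)=\frac B2\log(2\pi ep)$, the right side of (\ref{c3}) is at least $B(\frac12\log(p/m)-\ell)-O(1)$. The right sides of (\ref{c4}) and (\ref{c5}) are, respectively,
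\begin{gather*}
I(\bU,\bV;\bY|\oT)-I(\bU,\bV;\bZ|\oT),\\
I(\bU,\bV;\bY|\oT)-I(\bU;\bZ|\oT)-I(\bV;\bY_1|\bU,\oT).
\end{gather*}
Both equal $BF(s,D)+O(1)$. All three bounds are positive for large $B$. Indeed, $s\ge D$ gives $\ell\le\frac12\log\frac{s+\nu_1}{D+\nu_1}$, and we then use (\ref{side}) and (\ref{Gam}).

\textbf{(The common rate)} By independence over blocks,
\[
I(\oT;\bZ)=\frac B2\log\frac{P_1+P_2+2\mu+\nu_2}{s+\nu_2}+O(1).
\]
For $b<B$, the vector $U_{>b}$ is a function of $(X[j])_{j>b}$ and $(L[j])_{j>b+1}$. Given these variables and $\bY_1$, the variance of $U_b$ is $m(\lambda_0,D)$. The chain rule therefore gives $h(\bU|\bY_1)\ge\frac B2\log(2\pi e\,m(\lambda_0,D))-O(1)$. Hence
\[
I(\bT;\bU,\bY_1)=h(\bY_1)-h(\bZ_r)+h(\bU|\bY_1)-h(\bU|\bT)\ge B\Big(C_r-\frac12\log\frac{p}{m(\lambda_0,D)}\Big)-O(1).
\]

\subsection{Quantization}

Fix $B$, and let $[\,\cdot\,]$ round each coordinate to the nearest multiple of $\delta$. Put $\bU^\delta=[\bU]$. Obtain $\bX^\delta$ from $(\bT,\bU^\delta)$ by the linear map that gives $\bX$ from $(\bT,\bU)$, and let $\bY_1^\delta=\bX^\delta+\bZ_r$. Define $\bV^\delta$ by substituting these variables in (\ref{Vdef}) and rounding. Define the relay input and the outputs as in the definition of a frame.

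This is a frame in the sense of Lemma \ref{L1}. In particular, the causality condition holds because $V_1^\delta,\dots,V_b^\delta$ are functions of the first $b-1$ blocks and of the independent vector $\boldsymbol\Psi$. Every variable is within $O(\delta)$ of its Gaussian counterpart, so second moments converge as $\delta\to0$.

It remains to show that the entropies converge. Add independent uniform variables on $(-\delta/2,\delta/2)$ to the coordinates of $\bU^\delta$ and $\bV^\delta$, and call the results $\widetilde{\bU}$ and $\widetilde{\bV}$. Let
\[
\Xi^\delta=(\oT,\widetilde{\bU},\bY_1^\delta,\widetilde{\bV},\bY^\delta,\bZ^\delta),\qquad \Xi=(\oT,\bU,\bY_1,\bV,\bY,\bZ),
\]
where $\bT$ or $\bT'$ is omitted if its variance is zero. The vector $\Xi$ has a nonsingular Gaussian density $\gamma$.

Averaging a density over quantization cells cannot decrease its entropy. Hence $h(\widetilde{\bU}|\oT)\ge h(\bU|\oT)$ and
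\[
h(\widetilde{\bV}|\oT,\widetilde{\bU},\bY_1^\delta)\ge h(\boldsymbol\Psi)+h(\boldsymbol\eta)=h(\bV|O).
\]
The remaining terms of the chain rule are the same for $\Xi^\delta$ and $\Xi$. So $h(\Xi^\delta)\ge h(\Xi)$. Since $\log\gamma$ is quadratic, the relative entropy of $\Xi^\delta$ with respect to $\Xi$ satisfies
\[
0\le-h(\Xi^\delta)-\mathbb E\log\gamma(\Xi^\delta)\le-h(\Xi)-\mathbb E\log\gamma(\Xi^\delta)\longrightarrow0 .
\]
By data processing, the relative entropy tends to zero for every subvector. Together with the convergence of second moments, this shows that the entropy of every subvector converges.

Each discrete conditional entropy in (\ref{c1})--(\ref{c5}) equals the corresponding differential entropy for $\Xi^\delta$, minus $\log\delta$ for each coordinate to the left of the conditioning bar. These multiples of $\log\delta$ cancel in each condition. The two mutual informations that bound $r_0$ are unchanged by the uniform variables. Thus any $r_0,r_1$ that satisfy the conditions of Lemma \ref{L1} for the Gaussian frame also satisfy them for the quantized frame when $\delta$ is small.

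Finally, apply Lemma \ref{L1} and let $B\to\infty$. Since $B'/B\to1$ and $\mathcal C$ is closed, we obtain (\ref{i1}) and (\ref{i2}). This proves Theorem \ref{T2}.

\end{document}
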